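\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,parskip,natbib,hyperref}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\numberwithin{equation}{section}

\title{Is Convexity Enough? Norm-Free Learning With Arbitrary Convex Losses in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

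\begin{document}
\maketitle

\begin{abstract}
Risk bounds for convex losses usually depend on the norm of the best parameter and the scale of the data. This dependence has been removed for a few losses of a scalar linear prediction, but for multi-class and structured models it remains in the known fast rates. In this work, we remove it for every nonnegative convex loss in $d$ parameters. We first prove that the intersection of $m$ random convex constraints, shrunk by a factor of $O(d)$ toward its Santal\'o point, lies entirely inside a fresh constraint except with probability $O(d/m)$. We then use this to build an oracle-polynomial-time learner whose mixture loss, clipped at any level $M \ge 1$, exceeds the optimal risk by $O(d(M + \log n)/n)$ on $n$ samples. It follows that every conditional model on $K$ labels with a positive likelihood that is log-concave in its parameter can be learned to excess cross-entropy $O(d \log(nK)/n)$, with no assumption on the distribution or the comparator. This covers softmax regression, multinomial probit, ranking models, and conditional random fields. The running time depends on $K$ only through $\log K$ and the cost of evaluating the loss and its gradient. Lastly, we show that the rate is minimax optimal, already for softmax regression, whenever $n \ge d$ and $nK \ge d^{1 + \Omega(1)}$.
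\end{abstract}

\section{Introduction}\label{sec:intro}
Many standard probabilistic models have a negative log-likelihood that is convex in their parameters. Examples include softmax regression, conditional random fields \citep{lafferty}, and autoregressive models with a linear head on fixed features. Convexity makes these models easy to fit, but it does not by itself control the test cross-entropy of the fitted model. The best parameter can be arbitrarily large or fail to exist, and a few rare inputs can have a much larger scale than all of the others.

The usual response is to assume that the product $B$ of the parameter norm and the feature norm is bounded. For softmax regression with $d$ parameters and $n$ samples, Bayesian mixtures then achieve excess risk $O(d \log(Bn)/n)$ \citep{foster}. The bound becomes vacuous as $B \to \infty$. It is derived from online learning, where a dependence on $B$ is unavoidable.

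\citet{qian} showed that this dependence is unnecessary for \textit{binary} logistic regression on i.i.d.\ data. Their estimator has excess risk $O(d \log n / n)$ under every distribution. It aggregates over the ways that a slab can split the sample, which relies on the prediction being a single linear function and takes time exponential in $d$ in the worst case. This leaves open whether norm-free learning is a special property of such models or a consequence of convexity alone, and whether it can be done efficiently. We show that convexity alone suffices, both statistically and computationally, even when there are exponentially many labels.

\subsection{Main Contributions}
Our results follow from one principle:
\begin{quote}
\em
Every convex learning problem in $d$ parameters is polynomially well-conditioned once an $O(d/n)$ fraction of the distribution is set aside, and $n$ samples suffice to recognize the examples to set aside.
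\end{quote}
Section \ref{sec:geometry} gives the geometric form of this principle, a leave-one-out bound for intersections of arbitrary convex bodies (Theorem \ref{thm:core}). Section \ref{sec:convex} turns it into a learner for any nonnegative convex loss (Theorem \ref{thm:main}), which runs in polynomial time given values and subgradients of the loss (Theorem \ref{thm:time}).

In Section \ref{sec:likelihood} we specialize to cross-entropy. We obtain excess risk $O(d \log(nK)/n)$ against all of $\R^d$ for every log-concave model on $K$ labels (Theorem \ref{thm:likelihood}), and we attain it in polynomial time for log-linear models (Corollary \ref{cor:loglinear}). We also prove a lower bound of order $d \log(nK/d)/n$ (Proposition \ref{prop:lower}).

\subsection{Related Work}
\textbf{Logistic and Softmax Regression.} Predictors that stay inside the logistic model cannot achieve fast rates without an exponential dependence on $B$ \citep{hazan14}. Mixtures avoid this \citep{kakade, foster}, and \citet{hoeven} give high probability versions. Later work lowered the computational cost, either by accepting a polynomial dependence on $B$ \citep{jezequel, agarwal, mourtada} or by sampling faster \citep{digennaro}. The general guarantees in all of these works grow with $B$.

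\textbf{Norm-Free Guarantees.} \citet{forster} proved a norm-free bound for linear regression with bounded responses, and \citet{qian} proved such bounds for the binary logistic and hinge losses. Logistic models with unbounded weights have also been studied through the asymptotics of minimax regret \citep{drmota}, through likelihood ratios \citep{chardon}, and in online learning with i.i.d.\ features \citep{wu}.

\textbf{Random Convex Programs.} The solution of a convex program with $d$ variables and $m$ random constraints violates a fresh constraint with probability at most $d/(m+1)$ \citep{calafiore}. The underlying count of essential constraints also appears in \citet{clarkson}. Theorem \ref{thm:core} gives the same order of violation probability for a whole set of large relative volume. Related in spirit are quantitative Helly theorems \citep{barany, naszodi}, and outlier removal for halfspaces \citep{dunagan}, whose guarantees depend on the bit length of the data.

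\textbf{Tools.} The logarithm of the polar volume that we minimize is, up to scaling, the universal barrier of \citet{nesterov}, and \citet{leeyue} analyze it using moments of the polar body. The last stage of our learner is the classical progressive mixture \citep{catoni}. We analyze it by shrinking a set toward the comparator, as in \citet{blumkalai} and \citet{foster}. To handle unbounded parameter sets, we let the estimator depend symmetrically on the training and test inputs, as \citet{qian} do.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $[n] = \{1, \dots, n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Ball$ for the closed unit ball of $\R^d$. Logarithms are natural, and $c_0$ denotes an absolute constant that may change between statements. The sample size satisfies $n \ge 2$ and the number of labels satisfies $K \ge 2$.

\textbf{Polar bodies.} A convex body is a compact convex set with non-empty interior. If the origin is interior to a convex body $Q$, the polar of $Q$ is $Q^\circ = \{a : \ip{a}{\theta} \le 1 \text{ for all } \theta \in Q\}$. For any interior point $v$ of a convex body $Q$, we set
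\begin{align}
V_Q(v) = \vol\big((Q - v)^\circ\big).
\end{align}
This function has a unique minimizer $s(Q)$, called the Santal\'o point, and the centroid of $(Q - s(Q))^\circ$ is the origin \citep{schneider}. Throughout, we fix
\begin{align}
\eta = 10^{-4}, \qquad \tau = \frac{1}{18(d+1)}.
\end{align}

\begin{definition}[Center and Core]\label{def:core}
An interior point $v$ of a convex body $Q$ is a \textit{center} of $Q$ if $V_Q(v) \le (1 + \eta) V_Q(s(Q))$. A \textit{core} of $Q$ is a set $(1 - \tau) v + \tau Q$, where $v$ is a center.
\end{definition}

\textbf{Convex losses.} Let $\Theta \subset \R^d$ be a convex body. A convex loss is a function $\ell(\theta, z) \in [0, \infty)$ that is convex and continuous in $\theta \in \Theta$ and measurable in the example $z$. For a distribution $\rho$ on $\Theta$ and a level $M \ge 1$, the \textit{clipped mixture loss} is
\begin{align}
\ell_M(\rho, z) = \min\left\{M, \; -\log \E_{\theta \sim \rho}\big[e^{-\ell(\theta, z)}\big]\right\}.
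\end{align}

\textbf{Computation.} Running times count real arithmetic operations and calls to an oracle that returns the value and a subgradient of $\ell(\cdot, z)$.

\section{Main Theoretical Results}\label{sec:theory}
We sketch the arguments here and give them in full in Appendix \ref{sec:proofs}.

\subsection{Intersections of Convex Bodies}\label{sec:geometry}
One new constraint can reduce the volume of an intersection by an arbitrarily large factor. Our first result says that, in random order, it rarely removes even a single point of a core.

\begin{restatable}{theorem}{coreresult}\label{thm:core}
Let $m \ge 1$, let $C_1, \dots, C_{m+1}$ be convex bodies in $\R^d$ with a common interior point, and let $Q_i = \bigcap_{j \ne i} C_j$. For all but at most $10^4 (d+1)$ indices $i$, every core of $Q_i$ is contained in $C_i$.
\end{restatable}

\textbf{Proof Sketch.} We place the origin at the Santal\'o point of the full intersection $P$. Polarity turns intersections into convex hulls, so by Carath\'eodory's theorem all but $O(d)$ of the bodies $Q_i^\circ$ fill almost all of $P^\circ$. Fix such an $i$ and a center $v$ of $Q_i$, and let $a$ be uniform on $P^\circ$. The variable $X = (d+1)\ip{a}{v}$ has mean zero, and near-optimality of $v$ forces the Jensen gap of $e^X$ to be small outside a rare event. Hence $X$ has small variance, which places $v$ deep inside $P$.

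\subsection{Arbitrary Convex Losses}\label{sec:convex}
Our learner uses half of the data to choose a prior and a filter. It then performs Bayesian updates on those remaining examples that pass the filter.

\begin{definition}[Filtered Posterior]\label{def:learner}
Given $z_1, \dots, z_n$ and $M \ge 1$, set $N = n + 1$, $m = \lfloor N/2 \rfloor$, and $\Lambda = NM + 1$.
\begin{enumerate}
\item \textbf{Prior.} Let $Q = \{\theta \in \Theta : \ell(\theta, z_i) \le \Lambda \text{ for all } i \le m\}$. If $Q$ has empty interior, output the uniform distribution on $\Theta$.
\item \textbf{Filter.} Using only $z_1, \dots, z_m$, choose a center $v$ of $Q$ and a polytope $D \subseteq Q$ with $2d$ vertices and $\vol(D) \ge (2d^2)^{-d} \vol(Q)$. Let $S = (1 - \tau) v + \tau D$. An example $z$ is \textit{accepted} if $\ell(\cdot, z) \le \Lambda$ at every vertex of $S$.
\item \textbf{Posterior.} For $t \ge m$, let $\rho_t$ be the distribution on $Q$ with density proportional to $\exp(-\sum_i \ell(\theta, z_i))$, where the sum is over accepted $z_i$ with $m < i \le t$. Output $\rho = \rho_T$ for an independent $T$ that is uniform on $\{m, \dots, n\}$.
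\end{enumerate}
\end{definition}

A valid $D$ always exists: by John's theorem, the cross-polytope spanned by the axes of the largest ellipsoid in $Q$ has relative volume at least $d^{-3d/2}$. Our analysis applies to any measurable, possibly randomized, choice of $v$ and $D$.

\begin{restatable}{theorem}{mainresult}\label{thm:main}
Fix a convex body $\Theta \subset \R^d$, a convex loss $\ell$, and $M \ge 1$. Let $z_1, \dots, z_{n+1}$ be any fixed list of examples arranged in uniformly random order, and let $\rho$ be the filtered posterior of the first $n$. Then
\begin{align*}
\E[\ell_M(\rho, z_{n+1})] \le \min_{\theta \in \Theta} \frac{1}{n+1} \sum_{i = 1}^{n+1} \ell(\theta, z_i) + c_0 \frac{d (M + \log n)}{n}.
\end{align*}
For i.i.d.\ examples, the same bound holds with $\inf_{\theta \in \Theta} \E[\ell(\theta, z)]$ in place of the minimum.
\end{restatable}

\textbf{Proof Sketch.} Either the bound is trivial or the best parameter $\theta^*$ lies in $Q$. Every accepted loss is at most $\Lambda$ on all of $S$. By convexity, moving slightly from $\theta^*$ toward any point of $S$ barely increases these losses. The resulting points have prior mass at least $(nM)^{-O(d)}$, which bounds the regret on accepted examples. A rejected example costs at most $M$, and Theorem \ref{thm:core} shows that rejection has probability $O(d/n)$.

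Neither the size of $\Theta$ nor the steepness of $\ell$ appears in this bound. They enter the running time, and only through a logarithm.

\begin{restatable}{theorem}{timeresult}\label{thm:time}
Suppose that $\Theta = R\Ball$ and that each $\ell(\cdot, z)$ is $G$-Lipschitz, with $R$ and $G$ known. There is a randomized algorithm that outputs a sampler for a distribution $\rho$ satisfying the bounds of Theorem \ref{thm:main}. Both the algorithm and the sampler run in time polynomial in $d$, $n$, $M$, and $\log(2 + RG)$.
\end{restatable}

\textbf{Proof Sketch.} The ellipsoid method provides $D$ and puts $Q$ in a well-rounded position. The gradient of the convex function $\log V_Q$ is a multiple of the centroid of the polar, so stochastic gradient descent finds a center. The filter then ensures that the posterior is well-conditioned for log-concave sampling.

A single draw from the posterior also gives a guarantee for one parameter vector.

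\begin{restatable}{corollary}{clipresult}\label{cor:clip}
Let $\lambda \in (0, 1]$, and draw $\hat\theta$ from the filtered posterior for the loss $\lambda \ell$ with $M = 1$. For i.i.d.\ examples,
\begin{align*}
\E\big[\min\{1, \ell(\hat\theta, z)\}\big] \le (1 + \lambda) \inf_{\theta \in \Theta} \E[\ell(\theta, z)] + c_0 \frac{d \log n}{\lambda n}.
\end{align*}
\end{restatable}

For the multi-class hinge loss, the left side bounds the classification error. Corollary \ref{cor:clip} is thus an efficient counterpart, valid for every convex loss, to the first-order bound of \citet{qian} for the binary hinge loss.

\subsection{Log-Concave Likelihoods}\label{sec:likelihood}
For cross-entropy, clipping can be implemented by mixing the prediction with the uniform distribution on labels. The results of this subsection therefore concern the ordinary, unclipped risk.

\begin{definition}[Log-Concave Model]\label{def:model}
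A log-concave model is a family of conditional distributions $p_\theta(y \mid x) > 0$ on $y \in [K]$, indexed by $\theta \in \R^d$, such that $-\log p_\theta(y \mid x)$ is convex in $\theta$ and measurable in $x$. The excess risk of a predictor $q$ under a distribution $\pi$ on pairs $(X, Y)$ is
\begin{align}
\mathcal{E}_\pi(q) = \E_\pi[-\log q(Y \mid X)] - \inf_{\theta \in \R^d} \E_\pi[-\log p_\theta(Y \mid X)].
\end{align}
\end{definition}

The main examples are \textit{log-linear} models $p_\theta(y \mid x) \propto \exp \ip{\theta}{\phi(x, y)}$. These include conditional random fields, as well as softmax regression on inputs in $\R^p$, for which $d = pK$. Products of log-linear factors also qualify, which covers Plackett--Luce rankings and autoregressive softmax heads. So does the multinomial probit model, since marginals of log-concave functions are log-concave \citep{prekopa}.

\begin{restatable}{theorem}{likeresult}\label{thm:likelihood}
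For every log-concave model there is a learner whose output $q$, on $n$ i.i.d.\ samples from any distribution $\pi$, satisfies
\begin{align*}
\E[\mathcal{E}_\pi(q)] \le c_0 \frac{d \log(nK)}{n}.
\end{align*}
\end{restatable}

\textbf{Proof Sketch.} We take $M = \log(nK)$ and predict with
\begin{align}\label{eq:predictor}
q(y \mid x) = \left(1 - \frac{1}{n}\right) \E_{\theta \sim \rho}[p_\theta(y \mid x)] + \frac{1}{nK}.
\end{align}
Since Theorem \ref{thm:main} does not depend on $\Theta$, we may use a ball large enough to contain a near-optimal parameter.

\begin{restatable}{corollary}{loglinresult}\label{cor:loglinear}
Consider a log-linear model whose features $\phi(x, y)$ have integer entries of magnitude at most $2^b$. The bound of Theorem \ref{thm:likelihood} is attained by a predictor of the form \eqref{eq:predictor}, where $\rho$ is learned and sampled in time polynomial in $d$, $n$, $b$, and $\log K$. In time polynomial in $d$, $n$, $b$, and $K$, one can also take $\rho$ to be uniform on an explicit finite list of parameters.
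\end{restatable}

Fixed-point features reduce to integer ones by rescaling $\theta$. The precision $b$ affects only the running time. Our last result shows that the dependence of the risk on both $n$ and $K$ is necessary.

\begin{restatable}{proposition}{lowerresult}\label{prop:lower}
Let $n \ge d \ge 3$. For every $K$ there is a log-linear model with $d$ parameters and $K$ labels for which every learner satisfies
\begin{align*}
\sup_\pi \E[\mathcal{E}_\pi(q)] \ge \frac{d}{60 n} \log \frac{nK}{d}.
\end{align*}
The same bound holds for softmax regression on $\R^p$, with $p \ge 3$ and $d = pK$.
\end{restatable}

\textbf{Proof Sketch.} A linear score can single out any one point on a circle. We hide rare labels at random points of many circles, so that a constant fraction of them go unobserved and must be guessed.

\begin{remark}
For any fixed $c > 0$, the upper and lower bounds agree up to constants when $n \ge d$ and $nK \ge d^{1 + c}$. In particular, the minimax excess risk of unrestricted softmax regression is of order $pK \log(n)/n$ for $n \ge \max\{pK, p^{1+c}\}$. When $nK$ is close to $d$, a logarithmic gap remains.
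\end{remark}

\textbf{Comparisons to existing results.} For softmax regression, Corollary \ref{cor:loglinear} removes $B$ from the bound of \citet{foster} while keeping polynomial running time. Relative to \citet{qian}, we pass from two labels to exponentially many, from specific losses to all convex losses, and from exponential to polynomial time. We know of no earlier norm-free bound of order $d \log(nK)/n$ for general log-concave models, even with unlimited computation. On the other hand, both of those works prove regret bounds for adversarially ordered data, whereas we need random order. Appendix \ref{sec:priorwork} expands on these differences.

\section{Conclusion}
We have shown that convexity of the negative log-likelihood is enough for distribution-free learning at the rate $d \log(nK)/n$, and that the learner can be implemented with standard tools for convex optimization and sampling. The reason is geometric: a core of the region allowed by the data is rarely cut by a new example. Our bounds hold in expectation, and our constants and polynomial running times are too large for practice. It would be interesting to obtain optimal high probability bounds, and to find a cheaper point than the Santal\'o point with the same stability.

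\section*{Reproducibility Statement}
This paper contains no experiments. Appendix \ref{sec:proofs} proves every result and states the published results that the proofs use.

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Helper Lemmas}
The first two lemmas collect classical facts. The third is the stability property behind Theorem \ref{thm:core}.

\begin{lemma}\label{lem:polar}
If $0$ and $v$ are interior points of a convex body $Q \subset \R^d$, then
\begin{align}\label{eq:polar}
V_Q(v) = \int_{Q^\circ} (1 - \ip{a}{v})^{-(d+1)} \, da.
\end{align}
Consequently $\log V_Q$ is convex, and $\nabla \log V_Q(v)$ is $d + 1$ times the centroid of $(Q - v)^\circ$.
\end{lemma}
\begin{proof}
Since $0$ and $v$ are interior, we have $\ip{a}{v} < 1$ for $a \in Q^\circ$ and $\ip{a'}{v} > -1$ for $a' \in (Q - v)^\circ$. The map $a \mapsto a/(1 - \ip{a}{v})$ is a bijection between these two sets, with inverse $a' \mapsto a'/(1 + \ip{a'}{v})$. Its Jacobian determinant is $(1 - \ip{a}{v})^{-(d+1)}$, which gives \eqref{eq:polar}. The integrand is log-convex in $v$, so the integral is too by H\"older's inequality. Differentiating \eqref{eq:polar} at $v = 0$ gives the gradient there, and the general case follows by translation.
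\end{proof}

\begin{lemma}\label{lem:moments}
Let $a$ be uniform on a convex body $W \subset \R^d$ with centroid $0$. For $u \in \R^d$, let $\sigma(u)^2 = \E[\ip{a}{u}^2]$. Then
\begin{align}\label{eq:moments}
\max_{w \in W} \ip{w}{u} \le (d+1) \sigma(u), \qquad \E|\ip{a}{u}| \ge \sigma(u)/4.
\end{align}
\end{lemma}
\begin{proof}
A convex body with centroid $0$ and identity covariance lies in $\sqrt{d(d+2)}\,\Ball$ \citep[Theorem 4.1]{kls}. A linear change of variables gives the first bound. For $u \ne 0$, the variable $\ip{a}{u}/\sigma(u)$ is log-concave with mean $0$ and variance $1$, so its density is at most $1$ \citep[Lemma 5.5]{lv07}. Its absolute value therefore has mean at least $\int_0^{1/2} (1 - 2t) \, dt = 1/4$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $P \subseteq Q$ be convex bodies in $\R^d$ with $s(P) = 0$ and $\vol(Q^\circ) \ge (1 - \eta) \vol(P^\circ)$. Then every core of $Q$ is contained in $P$.
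\end{lemma}
\begin{proof}
Let $a$ be uniform on $P^\circ$, so that $\E[a] = 0$, and define $\sigma(u)$ as in Lemma \ref{lem:moments}. Let $A$ be the event $a \in Q^\circ$. Since $Q^\circ \subseteq P^\circ$, we have $\Prob(A^c) \le \eta$, and Cauchy--Schwarz gives
\begin{align}\label{eq:rare}
\E\big[|\ip{a}{u}| \one_{A^c}\big] \le 0.01 \, \sigma(u).
\end{align}
Let $g(u) = \max_{w \in P^\circ} \ip{w}{u}$. This function is convex, and $P = \{g \le 1\}$ by the bipolar theorem.

We first bound $g$ on $Q$. For $u \in Q$, we have $\ip{a}{u} \le 1$ on $A$. Since $\ip{a}{u}$ has mean zero, \eqref{eq:moments} and \eqref{eq:rare} yield
\begin{align}
\sigma(u)/4 \le \E|\ip{a}{u}| = 2 \E[\max\{\ip{a}{u}, 0\}] \le 2 + 0.02 \, \sigma(u).
\end{align}
Thus $\sigma(u) \le 9$, and so $g(u) \le 9(d+1)$.

Next, let $v$ be a center of $Q$. Put $X = (d+1)\ip{a}{v}$ and $\nu = (d+1)\sigma(v)$, so that $g(v) \le \nu$. We claim that $\nu < 1/2$. Using $e^t \le (1 - t)^{-1}$ for $t < 1$, then Lemma \ref{lem:polar}, and then $V_Q(v) \le (1 + \eta) V_Q(0)$, we obtain
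\begin{align}
\E[e^X \one_A] \le \frac{V_Q(v)}{\vol(P^\circ)} \le (1 + \eta) \Prob(A).
\end{align}
Moreover, $-\E[X \one_A] = \E[X \one_{A^c}] \le 0.01 \, \nu$ by \eqref{eq:rare}. Hence
\begin{align}\label{eq:gapupper}
\E[(e^X - 1 - X) \one_A] \le 10^{-4} + 0.01 \, \nu.
\end{align}
For a lower bound, we use $e^x - 1 - x \ge x^2/(2 + |x|)$. This is clear for $x \ge 0$. For $x = -t < 0$ it rearranges to $e^{-t} \ge (2 - t)/(2 + t)$, which is the inequality $\tanh(t/2) \le t/2$. By \eqref{eq:moments} and \eqref{eq:rare}, $\E[|X| \one_A] \ge 0.24 \, \nu$. Cauchy--Schwarz then gives
\begin{align}\label{eq:gaplower}
\E[(e^X - 1 - X) \one_A] \ge \frac{\E[|X| \one_A]^2}{\E[2 + |X|]} \ge \frac{0.0576 \, \nu^2}{2 + \nu}.
\end{align}
If $\nu \ge 1/2$, the right side of \eqref{eq:gaplower} is at least $0.0115 \, \nu$ while that of \eqref{eq:gapupper} is at most $0.0102 \, \nu$. This contradiction proves the claim.

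Finally, for every $u \in Q$ we have $g((1 - \tau) v + \tau u) \le 1/2 + 9(d+1)\tau = 1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:geometry}}

\coreresult*
\begin{proof}
Let $P = \bigcap_j C_j$. The statement is invariant under translation, so we may assume $s(P) = 0$. The origin is then interior to every $C_j$, and the polar of an intersection is the convex hull of the polars:
\begin{align}
P^\circ = \conv \bigcup_{j} C_j^\circ, \qquad Q_i^\circ = \conv \bigcup_{j \ne i} C_j^\circ.
\end{align}
By Carath\'eodory's theorem, each $a \in P^\circ$ lies in the convex hull of at most $d + 1$ of the sets $C_j^\circ$. It follows that $a \notin Q_i^\circ$ for at most $d + 1$ indices $i$. Integrating over $a \in P^\circ$ gives
\begin{align}
\sum_{i = 1}^{m+1} \left(1 - \frac{\vol(Q_i^\circ)}{\vol(P^\circ)}\right) \le d + 1.
\end{align}
The terms are nonnegative, so at most $(d+1)/\eta$ of them exceed $\eta$. For every other $i$, Lemma \ref{lem:stable} shows that each core of $Q_i$ lies in $P \subseteq C_i$.
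\end{proof}

\subsection{Proofs for Section \ref{sec:convex}}

\mainresult*
\begin{proof}
Let $\theta^*$ minimize the total loss of the list over $\Theta$, chosen without reference to the order, and let $L^*$ be the minimum. If $L^* \ge NM$, the claim holds because $\ell_M \le M$. We therefore assume $L^* < NM$.

Losses are nonnegative, so $\ell(\theta^*, z_i) < \Lambda - 1$ for all $i \in [N]$. By continuity, the sets
\begin{align}
C_i = \{\theta \in \Theta : \ell(\theta, z_i) \le \Lambda\}
\end{align}
contain a neighborhood of $\theta^*$ in $\Theta$. They are thus convex bodies with a common interior point. In particular, $Q$ is a convex body containing $\theta^*$.

For the analysis, we apply the filter to $z_N$ as well. For each $t \in \{m + 1, \dots, N\}$, the tuples $(z_1, \dots, z_{t-1}, z_N)$ and $(z_1, \dots, z_{t-1}, z_t)$ have the same law. Therefore
\begin{align}\label{eq:batch}
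\E[\ell_M(\rho, z_N)] = \frac{1}{N - m} \sum_{t = m+1}^{N} \E[\ell_M(\rho_{t-1}, z_t)].
\end{align}

\textbf{Rejected examples.} Fix $t > m$, and condition on which $m + 1$ entries of the list occupy the positions $1, \dots, m, t$. The entry in position $t$ is uniform among them, and $Q$ is the intersection of the bodies of the other $m$. The set $S$ lies in a core of $Q$, and $z_t$ is accepted whenever $S \subseteq C_t$. Theorem \ref{thm:core} covers all cores simultaneously, so
\begin{align}\label{eq:reject}
\Prob(z_t \text{ is rejected}) \le \frac{10^4 (d+1)}{m + 1}.
\end{align}
A rejected example has clipped loss at most $M$.

\textbf{Accepted examples.} Fix the order and the choice of $v$ and $D$. Let $I$ be the set of $t \in \{m+1, \dots, N\}$ for which $z_t$ is accepted. The normalizing constants of the posteriors telescope, giving
\begin{align}\label{eq:telescope}
\sum_{t \in I} -\log \E_{\theta \sim \rho_{t-1}}\big[e^{-\ell(\theta, z_t)}\big] = -\log \left( \frac{1}{\vol(Q)} \int_Q e^{-\sum_{t \in I} \ell(\theta, z_t)} \, d\theta \right).
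\end{align}
Let $\epsilon = 1/(N\Lambda)$ and $S^* = (1 - \epsilon)\theta^* + \epsilon S$. Then $S^* \subseteq Q$ and $\vol(S^*) \ge (\epsilon \tau/(2d^2))^d \vol(Q)$. For $t \in I$, convexity gives $\ell(\cdot, z_t) \le \Lambda$ on all of $S$. Applying convexity again,
\begin{align}
\ell(\theta, z_t) \le (1 - \epsilon) \ell(\theta^*, z_t) + \epsilon \Lambda \le \ell(\theta^*, z_t) + 1/N \quad \text{for all } \theta \in S^*.
\end{align}
Restricting the integral in \eqref{eq:telescope} to $S^*$ and using nonnegativity of the losses, we get
\begin{align}\label{eq:accept}
\sum_{t \in I} \ell_M(\rho_{t-1}, z_t) \le \sum_{t = m+1}^N \ell(\theta^*, z_t) + 1 + d \log \frac{2d^2 N \Lambda}{\tau}.
\end{align}

\textbf{Combining the bounds.} We have $\E[\ell(\theta^*, z_t)] = L^*/N$ for each $t$, and both $N - m$ and $m + 1$ are at least $N/2$. Substituting \eqref{eq:reject} and \eqref{eq:accept} into \eqref{eq:batch} yields
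\begin{align}
\E[\ell_M(\rho, z_N)] \le \frac{L^*}{N} + \frac{2}{N} \left(1 + d \log \frac{2d^2 N \Lambda}{\tau} + 10^4 (d+1) M\right).
\end{align}
If $d \le n$, the logarithm is $O(\log n + \log M)$ and the claim follows. If $d > n$, the claim follows from $\ell_M \le M$.

An i.i.d.\ sample keeps its law under an independent uniform permutation. We can thus apply the bound conditionally on the sample, and then use $\E[L^*]/N \le \inf_\theta \E[\ell(\theta, z)]$.
\end{proof}

\timeresult*
\begin{proof}
We use the following standard algorithms.
\begin{enumerate}
\item[(a)] Given a separation oracle for a closed convex set $Q \subseteq \Ball$ and $r \in (0, 1)$, the ellipsoid method either certifies that $Q$ contains no ball of radius $r$, or finds affine coordinates in which $\Ball \subseteq Q \subseteq \kappa \Ball$ with $\kappa = (d+1)\sqrt{d}$. It takes time polynomial in $d$ and $\log(1/r)$. In those coordinates, it performs linear optimization over $Q$ and projection onto $Q$ to accuracy $\xi$ in time polynomial in $d$ and $\log(1/\xi)$ \citep[Chapter 4]{gls}.
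\item[(b)] Let $W$ be a convex body lying between two known concentric balls of radii $r_1 \le r_2$. From a weak membership oracle, one can sample uniformly from $W$ within total variation $\delta$ in time polynomial in the dimension, $r_2/r_1$, and $1/\delta$ \citep{dyer}. From an exact membership oracle, one can sample the density proportional to $e^{-\ip{c}{w}}$ on $W$ within total variation $\delta$ in time polynomial in the dimension, $r_2/r_1$, $\|c\| r_2$, and $\log(1/\delta)$ \citep{lv06}.
\item[(c)] Projected stochastic gradient descent on a convex function, started within distance $\kappa$ of a minimizer and given unbiased gradients of norm at most $\Gamma$, returns after $J$ steps an averaged iterate with expected suboptimality at most $\kappa \Gamma/\sqrt{J}$ \citep{njls}.
\end{enumerate}

\textbf{Finding $D$.} Rescale so that $\Theta = \Ball$ and the losses are $RG$-Lipschitz. The loss oracle gives a separation oracle for $Q$. Let $r = 1/(2 + 2RG)$. If $L^* < NM$, then $Q$ contains the ball $(1 - r)\theta^* + r\Ball$, since each loss on that ball exceeds its value at $\theta^*$ by at most $2rRG \le 1$. So if (a) reports that there is no such ball, then $L^* \ge NM$ and we may output any distribution.

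Otherwise, we work in the coordinates from (a) and take $D = \conv\{\pm e_1, \dots, \pm e_d\}$. This set contains $\Ball/\sqrt{d}$, so $\vol(Q)/\vol(D) \le (d(d+1))^d \le (2d^2)^d$.

\textbf{Finding $v$.} Let $s = s(Q)$ and $Q' = \frac{d}{d+1} Q$. Any convex body $W$ with centroid $0$ satisfies $-W \subseteq dW$ \citep{schneider}. Applying this to $(Q - s)^\circ$ and taking polars gives $-(Q - s)/d \subseteq Q - s$. Since $0 \in Q$, we get $s + s/d \in Q$, which means $s \in Q'$.

For $v \in Q'$ we have $\Ball/(d+1) \subseteq Q - v \subseteq 2\kappa\Ball$, and hence
\begin{align}
\Ball/(2\kappa) \subseteq (Q - v)^\circ \subseteq (d+1)\Ball.
\end{align}
Weak membership in $(Q - v)^\circ$ reduces to linear optimization over $Q$, so we can sample from this body by (a) and (b). By Lemma \ref{lem:polar}, $d + 1$ times a uniform sample is an unbiased gradient of $\log V_Q$ at $v$, and its norm is at most $(d+1)^2$.

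We run (c) on $Q'$ from the origin, with $J$ chosen so that $\kappa (d+1)^2/\sqrt{J} \le \log(1 + \eta)/(2n)$. Projections with a sufficiently small inverse polynomial error at most double this bound. By Markov's inequality, the output is a center except with probability $1/n$. Drawing each gradient sample within total variation $1/(nJ)$ adds at most $1/n$ to the failure probability. Compared with the learner that substitutes $s(Q)$ upon failure, to which Theorem \ref{thm:main} applies, the expected clipped loss increases by at most $2M/n$.

\textbf{Sampling.} The density of $\rho_T$ is proportional to $e^{-F}$ on $Q$, where $F \ge 0$ is convex and $F \le N\Lambda$ on $S$. Let $\delta = e^{-M}/n$ and $H = N\Lambda + d \log(2d^2/\tau) + \log(1/\delta)$, and define
\begin{align}
W = \{(\theta, h) : \theta \in Q, \; F(\theta) \le h \le H\}.
\end{align}
This convex body lies in $\kappa\Ball \times [0, H]$. It contains $S \times [N\Lambda, H]$, and hence a known ball of radius $\tau/\sqrt{d}$. By (b), we can sample the density proportional to $e^{-h}$ on $W$ within total variation $\delta$ in polynomial time.

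Without the cutoff $h \le H$, the marginal of $\theta$ would be exactly $\rho_T$. The cutoff removes a fraction of the mass that is at most $e^{-H} \vol(Q)/(e^{-N\Lambda} \vol(S)) \le \delta$. The law of the sampled $\theta$ is therefore within total variation $2\delta$ of $\rho_T$. Since $e^{-\ell} \in [0, 1]$ and $t \mapsto \min\{M, -\log t\}$ is $e^M$-Lipschitz on $[0, 1]$, the clipped loss changes by at most $2/n$. Both extra terms are absorbed into $c_0$.
\end{proof}

\clipresult*
\begin{proof}
We have $\min\{1, -\log t\} \ge 1 - t$ for $t \in (0, 1]$. By concavity, we also have $1 - e^{-\lambda u} \ge (1 - e^{-\lambda}) \min\{1, u\}$ for $u \ge 0$, and $1 - e^{-\lambda} \ge \lambda/(1 + \lambda)$. The clipped mixture loss for $\lambda \ell$ is thus at least $\frac{\lambda}{1 + \lambda} \E_{\theta \sim \rho}[\min\{1, \ell(\theta, z)\}]$. Apply Theorem \ref{thm:main} and multiply by $(1 + \lambda)/\lambda$.
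\end{proof}

\subsection{Proofs for Section \ref{sec:likelihood}}

\likeresult*
\begin{proof}
The loss $\ell(\theta, (x, y)) = -\log p_\theta(y \mid x)$ is nonnegative, finite, and convex on $\R^d$, and hence continuous. With $M = \log(nK)$, the predictor \eqref{eq:predictor} satisfies, for every $\rho$,
\begin{align}\label{eq:smooth}
-\log q(y \mid x) \le \ell_M(\rho, (x, y)) + \log \frac{n}{n-1} \le \ell_M(\rho, (x, y)) + \frac{2}{n}.
\end{align}

Given inputs $x_1, \dots, x_N$, let $R(x_1, \dots, x_N)$ be the least positive integer $R$ such that, for each of the $K^N$ labelings, the minimum of the total loss over $R\Ball$ is within $1$ of its infimum over $\R^d$. This is finite, measurable, and symmetric in its arguments. To predict at $x$, we compute the filtered posterior with $\Theta = R(X_1, \dots, X_n, x)\Ball$ and use \eqref{eq:predictor}.

Now condition on the unordered list of the $n$ training examples and the test example. The body $\Theta$ is then fixed and the order is uniform, so Theorem \ref{thm:main} and \eqref{eq:smooth} bound the conditional expected test loss by
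\begin{align}
\inf_{\theta \in \R^d} \frac{1}{N} \sum_{i = 1}^N \ell(\theta, z_i) + \frac{1}{N} + \frac{2}{n} + c_0 \frac{d (\log(nK) + \log n)}{n}.
\end{align}
The expectation of the first term is at most $\inf_\theta \E_\pi[\ell(\theta, z)]$.
\end{proof}

\loglinresult*
\begin{proof}
We first find a fixed radius that suffices, using a bound of the type due to \citet{hoffman}. Let $\mathcal{A}$ be the finite set of integer vectors with entries of magnitude at most $2^{b+1}$, and let $M = \log(nK)$. Given $\theta \in \R^d$, let $\theta'$ be the point of least norm in the polyhedron
\begin{align}
\big\{u : \ip{a}{u} \le \max\{\ip{a}{\theta}, -M\} \text{ for all } a \in \mathcal{A}\big\},
\end{align}
which is non-empty because it contains $\theta$. The loss at $(x, y)$ is $\log \sum_{y'} e^{\ip{a_{y'}}{\theta}}$, where $a_{y'} = \phi(x, y') - \phi(x, y) \in \mathcal{A}$. The sum is at least $1$, and replacing $\theta$ by $\theta'$ increases it by at most $Ke^{-M} = 1/n$. Hence $\ell(\theta', z) \le \ell(\theta, z) + 1/n$ for every $z$.

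Suppose $\theta' \ne 0$. The optimality conditions and Carath\'eodory's theorem for cones give $\theta' = -A^\top \mu$ with $\mu \ge 0$, where the rows of $A$ are linearly independent active constraints. The entries of $A\theta'$ are at least $-M$, so
\begin{align}
\|\theta'\|^2 = -\ip{\mu}{A\theta'} \le M \sqrt{d} \, \|\mu\| \le M \sqrt{d} \, \|\theta'\| / \sigma_{\min}(A).
\end{align}
The determinant of $AA^\top$ is a positive integer and each singular value of $A$ is at most $d 2^{b+1}$. Thus $\sigma_{\min}(A) \ge (d 2^{b+1})^{-d}$, and $\|\theta'\| \le R := M \sqrt{d} \, (d 2^{b+1})^d$.

The losses are $G$-Lipschitz with $G = \sqrt{d} \, 2^{b+1}$. Theorem \ref{thm:time} on $R\Ball$, together with \eqref{eq:smooth}, proves the first claim.

For the second claim, replace $\rho$ by the empirical distribution of $J = n^3 K^2$ independent draws, and call the resulting predictor $\hat q$. For each $(x, y)$, the variable $\hat q(y \mid x)$ has mean $q(y \mid x)$ and variance at most $1/J$. It takes values in $[1/(nK), 1]$, where the second derivative of $-\log$ is at most $(nK)^2$. The Jensen gap is at most half the largest second derivative times the variance, by Taylor's theorem (see, e.g., \citealp[Lemma A.1]{chidambaram}). The expected loss therefore increases by at most $(nK)^2/(2J) \le 1/n$.
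\end{proof}

\lowerresult*
\begin{proof}
We treat both cases with one construction, which has parameters
\begin{align}
(k, s, w) = \begin{cases} (\lfloor d/3 \rfloor, \; 1, \; K - 1) & \text{in the log-linear case,} \\ (\lfloor p/3 \rfloor, \; K - 1, \; 1) & \text{in the softmax case.} \end{cases}
\end{align}
Let $J = \lceil 2n/k \rceil$, so that $s \le J \le 3n/k$. The input is uniform on $[k] \times [J]$, which we view as $k$ blocks of $J$ points. The label is a function of the input, drawn at random as follows. Independently in each block, we choose $s$ distinct special points uniformly, and all other points get label $1$. In the log-linear case, the special point gets a uniform label in $\{2, \dots, K\}$. In the softmax case, the special points get the labels $2, \dots, K$ in uniformly random order.

\textbf{The optimal risk is zero.} Given finitely many distinct unit vectors in $\R^2$ and one of them $u^*$, there is a $c < 1$ such that $\ip{(u^*, -c)}{(u, 1)}$ is positive for $u = u^*$ and negative for all the others. We assign three coordinates to each block, and the features of a block vanish outside its coordinates.

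In the log-linear case, label $1$ has feature $0$, and the pairs of a point and a label $y \ge 2$ have features $(u, 1)$ with distinct unit vectors $u$. In the softmax case, the points themselves are distinct vectors $(u, 1)$, and class $1$ has weight $0$. In both cases, some parameter gives score $0$ to label $1$, a positive score to each special point with its own label, and a negative score to all other pairs. Scaling this parameter up sends the risk to zero.

\textbf{The learner's risk is large.} Condition on the training inputs, and let $n_j$ be the number of unobserved points in block $j$. Fix one such point. Given also the training labels, each label $y \ge 2$ has conditional probability either $0$ or $1/(w n_j)$ at this point. Cross-entropy is at least entropy, so the conditional expected loss is at least $\log(w n_j)$ times the conditional probability that the point is special. Averaged over the training labels, this probability is $s/J$.

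The average $\bar n$ of the $n_j$ is at least $J - n/k \ge J/2 \ge n/k \ge 1$. By convexity of $t \mapsto t \log(wt)$, with value $0$ at $t = 0$, the expected risk is at least
\begin{align}
\frac{1}{kJ} \sum_{j = 1}^k n_j \frac{s}{J} \log(w n_j) \ge \frac{s \bar n}{J^2} \log(w \bar n) \ge \frac{sk}{6n} \log \frac{wn}{k}.
\end{align}
In both cases $sk \ge d/10$ and $wn/k \ge nK/d$. Some labeling is at least as hard as the average, which completes the proof.
\end{proof}

\section{Comparison to Settings of Prior Work}\label{sec:priorwork}

\textbf{Setting of \citet{foster}.} This work runs a Bayesian mixture over a bounded set of softmax parameters, on adversarially ordered data. Shrinking the whole parameter set toward the comparator produces a set of near-optimal parameters. The required shrinkage is proportional to the range of the loss over the parameter set, which is the source of the $\log B$ term.

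\textbf{Setting of \citet{qian}.} Here the set of inputs is known in advance, while their order and labels are adversarial. For binary logistic regression, each expert combines exponential weights on the points inside a slab with a linear separator outside it. Aggregating these experts gives regret $O(d \log n)$, and a batch bound follows. The authors also give a polynomial time estimator with excess risk $O((d + \log n) \log n / n)$ under additional distributional assumptions.

\textbf{Differences in our setting.} We shrink the set $S$ toward the comparator, and the filter guarantees that the accepted losses have polynomial range on $S$. We therefore never need to know on which examples the comparator saturates, and we use no linear structure in the loss. The cost is the rejection probability. Applying the bound of \citet{calafiore} to an inscribed ellipsoid, which has $d(d+3)/2$ parameters, would bound this probability only by $O(d^2/n)$. Theorem \ref{thm:core} reduces it to $O(d/n)$, and this is what makes the final rate linear in $d$.

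\end{document}
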